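# A One-Step Proof of the Generation Theorem for Gradient Flows under Lower Curvature Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Savaré's generation theorem. In a complete metric space with $\mathsf K$-semiconcave squared distance and the local angle condition, every proper, l.s.c., $\lambda$-convex functional with a generically solvable Minimizing Movement scheme generates a $\lambda$-contracting gradient flow. We also prove the regularizing effect, the energy identity, the asymptotic behavior for $\lambda>0$, and both error estimates for time steps $\tau<1/(2\lambda^-)$ (when $\lambda=0$ the steps must be bounded). The new ingredient is an approximate evolution variational inequality in the interior of a single step of the scheme. It requires no estimate of the angle between consecutive steps, and it uses the angle condition only for adjacent angles.

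---

Throughout, $(X,\mathsf d)$ is a complete metric space. By a *geodesic* of speed $|\dot{\mathsf x}|$ we mean a curve with $\mathsf d(\mathsf x_s,\mathsf x_t)=|\dot{\mathsf x}|\,|s-t|$, defined on $[0,1]$ unless another interval is named.

**Definition 1 ($\lambda$-convexity)** *Let $\phi:X\to(-\infty,+\infty]$, $D(\phi):=\{\phi<+\infty\}$ and $\lambda\in\mathbb R$. A geodesic with endpoints in $D(\phi)$ is* admissible *if*
$$\phi(\mathsf x_t)\le(1-t)\phi(\mathsf x_0)+t\phi(\mathsf x_1)-\tfrac\lambda2t(1-t)\mathsf d^2(\mathsf x_0,\mathsf x_1)\qquad\forall\,t\in[0,1].\tag{1}$$
*We call $\phi$ $\lambda$-convex if any two points of $D(\phi)$ are the endpoints of an admissible geodesic.*

Gradient flows of such functionals were constructed under nonpositive curvature in [6, 1], in Alexandrov spaces with curvature bounded below in [10], and in Wasserstein spaces over compact Alexandrov spaces in [8]. Savaré [11, Theorem 7] announced a generation theorem that needs no compactness and only two geometric hypotheses: semiconcavity of $\mathsf d^2$ and a local angle condition. Laschos and Mielke [5, Section 5] present and localize his method, quoting its main estimates from unpublished work of Muratori and Savaré. Laschos [4] has recently extended it to a criterion that also covers branching spaces, which we do not treat.

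Those arguments work at the nodes of the discrete scheme. Three geodesics leave a node, towards the previous node, the next node and a test point. One writes an Euler inequality in terms of their angles, and transfers it from the incoming step to the outgoing one by a quantitative form of the angle condition. The price is the *turn* of the discrete curve at the node, and the sum of the turns must then be estimated.

We work instead at an interior point of one step, where the curve does not turn. Adding three elementary inequalities there shows that the error in the evolution variational inequality is controlled by the error in De Giorgi's energy-dissipation balance, which telescopes (Proposition 11). The Euler inequality for angles, the quantitative angle condition and the estimate of the turns all drop out. The only geometric input is Lemma 9, which is related to the commutativity that Ohta and Pálfia [9] use under upper curvature bounds.

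The other tools are known, and we include their proofs. They are the first variation inequality [3, §4.5], the basic estimates for slopes and minimizers [1, Chaps. 2–3], geodesic interpolation as in [5], Bénilan's comparison of integral solutions [2], and the regularity theory of [1, Chap. 4] and [7, Theorem 3.5]. Definitions 2–6 fix the setting of [11].

**Definition 2 (Gradient flow)** *A gradient flow starting at $u_0\in\overline{D(\phi)}$ is a locally Lipschitz curve $u:(0,+\infty)\to D(\phi)$ that tends to $u_0$ as $t\downarrow0$ and satisfies, for each $v\in D(\phi)$,*
$$\frac{d}{dt}\frac12\mathsf d^2(u_t,v)+\frac\lambda2\mathsf d^2(u_t,v)\le\phi(v)-\phi(u_t)\qquad\text{for a.e. }t>0.\tag{2}$$

**Definition 3 (Minimizing Movements)** *A* minimizing sequence *with step $\tau>0$ is a sequence $(U^n_\tau)_{n\ge0}$ with*
$$U^n_\tau\in\operatorname*{argmin}_V\Big(\tfrac1{2\tau}\mathsf d^2(U^{n-1}_\tau,V)+\phi(V)\Big)\qquad\forall\,n\ge1.\tag{3}$$
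*Its* discrete solution *is $\overline U_\tau(t):=U_\tau^{\lceil t/\tau\rceil}$. The scheme is* generically solvable *if each point of some dense subset of $D(\phi)$ starts minimizing sequences with arbitrarily small steps.*

**Definition 4 (Semiconcavity)** *Given $\mathsf K\ge1$, the space $X$ is $\mathsf K$-SC if all geodesics $\mathsf x$ and points $y$ satisfy*
$$\mathsf d^2(\mathsf x_t,y)\ge(1-t)\mathsf d^2(\mathsf x_0,y)+t\,\mathsf d^2(\mathsf x_1,y)-\mathsf Kt(1-t)|\dot{\mathsf x}|^2\qquad\forall\,t\in[0,1].\tag{4}$$

Applied to subarcs, (4) says that $t\mapsto\mathsf d^2(\mathsf x_t,y)-\mathsf Kt^2|\dot{\mathsf x}|^2$ is concave.

**Definition 5 (Upper angles)** *For nonconstant geodesics with $\mathsf x_0=\mathsf y_0$, the angle $\sphericalangle_{\rm u}(\mathsf x,\mathsf y)\in[0,\pi]$ is given by*
$$\cos\sphericalangle_{\rm u}(\mathsf x,\mathsf y):=\liminf_{h,k\downarrow0}\frac{h^2|\dot{\mathsf x}|^2+k^2|\dot{\mathsf y}|^2-\mathsf d^2(\mathsf x_h,\mathsf y_k)}{2hk\,|\dot{\mathsf x}|\,|\dot{\mathsf y}|}.\tag{5}$$

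**Definition 6 (Local angle condition)** *(LAC) holds if the three upper angles formed by any three nonconstant geodesics with a common initial point have sum at most $2\pi$.*

## Main result

We write $\lambda^-:=\max(-\lambda,0)$. The *slope* of $\phi$ at $x\in D(\phi)$ is $|\partial\phi|(x):=\limsup_{z\to x}(\phi(x)-\phi(z))^+/\mathsf d(x,z)$, with value $0$ if $x$ is isolated. Outside $D(\phi)$ the slope is $+\infty$.

Let $\phi$ be proper, l.s.c. and $\lambda$-convex. Taking difference quotients at $t=0$ in (1) shows that, for $0\le s<\infty$,
$$|\partial\phi|(x)\le s\quad\Longleftrightarrow\quad\phi(z)\ge\phi(x)-s\,\mathsf d(x,z)+\tfrac\lambda2\mathsf d^2(x,z)\quad\forall\,z\in X.\tag{6}$$
In particular, $|\partial\phi|$ is l.s.c.

**Theorem 7 (Savaré's generation theorem)** *Assume that the complete space $X$ is $\mathsf K$-SC and satisfies (LAC), that $\phi$ is proper, l.s.c. and $\lambda$-convex, and that (3) is generically solvable.*

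**Contraction semigroup.** *Exactly one gradient flow $u_t=S_t[u_0]$ starts at each $u_0\in\overline{D(\phi)}$. The maps $S_t$ form a continuous semigroup on $\overline{D(\phi)}$, and*
$$\mathsf d(S_t[u_0],S_t[v_0])\le e^{-\lambda t}\mathsf d(u_0,v_0).\tag{7}$$

**Error estimates.** *Let $T>0$ and $0<\tau<1/(2\lambda^-)$; if $\lambda=0$, let $\tau\le T$. Every discrete solution with $U^0_\tau=u_0$ satisfies*
$$\sup_{t\in[0,T]}\mathsf d^2(u_t,\overline U_\tau(t))\le\begin{cases}C\,\big(\phi(u_0)-\inf_X\phi\big)\sqrt\tau&\text{if }u_0\in D(\phi),\\ C\,|\partial\phi|^2(u_0)\,\tau&\text{if }u_0\in D(|\partial\phi|),\end{cases}\tag{8}$$
*where $C$ depends only on $\mathsf K,\lambda,T$.*

**Regularization.** *For $t>0$ we have $u_t\in D(|\partial\phi|)$. The function $e^{\lambda t}|\partial\phi|(u_t)$ is nonincreasing. The function $\phi(u_t)$ is locally semiconvex on $(0,+\infty)$. If $\lambda\ge0$ it is convex, and for all $v\in X$ and $t>0$*
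$$\phi(u_t)\le\phi(v)+\tfrac1{2t}\mathsf d^2(u_0,v),\qquad|\partial\phi|^2(u_t)\le|\partial\phi|^2(v)+\tfrac1{t^2}\mathsf d^2(u_0,v).\tag{9}$$

**Energy identity.** *At every $t\ge0$ the right speed $|\dot u_{t+}|:=\lim_{h\downarrow0}\mathsf d(u_t,u_{t+h})/h$ and the right derivative of $\phi(u_t)$ exist, and*
$$\tfrac{d}{dt_+}\phi(u_t)=-|\dot u_{t+}|^2=-|\partial\phi|^2(u_t).\tag{10}$$
*They are finite for $t>0$, and they agree with the left speed and the left derivative outside an at most countable set.*

**Asymptotic behavior.** *If $\lambda>0$, then $\phi$ has exactly one minimizer $\bar u$, and for $t\ge t_0\ge0$*
$$\tfrac\lambda2\mathsf d^2(u_t,\bar u)\le\phi(u_t)-\phi(\bar u)\le\tfrac1{2\lambda}|\partial\phi|^2(u_t),\qquad\mathsf d(u_t,\bar u)\le e^{-\lambda(t-t_0)}\mathsf d(u_{t_0},\bar u),\tag{11a}$$
$$\phi(u_t)-\phi(\bar u)\le e^{-2\lambda(t-t_0)}\big(\phi(u_{t_0})-\phi(\bar u)\big),\qquad|\partial\phi|(u_t)\le e^{-\lambda(t-t_0)}|\partial\phi|(u_{t_0}).\tag{11b}$$

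**Remark 8** For $\lambda=0$ no upper bound on $\tau$ is written in [11], but one is necessary. Take $X=\mathbb R$, $\phi(x)=|x|$ and $u_0=\tau$. Then $U^1_\tau=0$, so the left side of (8) is at least $\tau^2$, and both estimates fail as $\tau\to\infty$. Since $T$ can be enlarged, our condition $\tau\le T$ covers any bounded range of steps.

From now on the hypotheses of Theorem 7 are in force, and $C$ denotes constants that depend only on $\mathsf K,\lambda,T$.

**Exchanging two first variations.** The next lemma is the only place where (4) and (LAC) are used. In a Hilbert space, with $\mathsf K=1$, it is an identity.

**Lemma 9** *Let $p:[0,\tau]\to X$ be a geodesic of speed $r$, let $v\in X$, and suppose that $f:=\frac12\mathsf d^2(p_\cdot,v)$ is differentiable at $t\in(0,\tau)$. If $q$ is a geodesic from $p_t$ to $v$ and $\rho:=\mathsf d(p_t,v)$, then*
$$\mathsf d^2(p_0,q_\sigma)\le t^2r^2-2\sigma tf'(t)+\mathsf K\sigma^2\rho^2\qquad\forall\,\sigma\in[0,1].\tag{12}$$

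*Proof.* If $r\rho=0$, then $f'(t)=0$ and (12) is immediate. Assume $r\rho>0$.

In any metric space, nonconstant geodesics with $\mathsf x_0=\mathsf y_0$ satisfy the first variation inequality
$$\limsup_{h\downarrow0}\frac{\mathsf d^2(\mathsf x_h,\mathsf y_1)-\mathsf d^2(\mathsf x_0,\mathsf y_1)}{2h}\le-|\dot{\mathsf x}|\,|\dot{\mathsf y}|\cos\sphericalangle_{\rm u}(\mathsf x,\mathsf y).\tag{13}$$
Indeed, let $c<\cos\sphericalangle_{\rm u}(\mathsf x,\mathsf y)$ and fix a small $k>0$. For small $h$, (5) and the triangle inequality through $\mathsf y_k$ give
$$\mathsf d(\mathsf x_h,\mathsf y_1)\le(1-k)|\dot{\mathsf y}|+\big(k^2|\dot{\mathsf y}|^2-2chk|\dot{\mathsf x}||\dot{\mathsf y}|+h^2|\dot{\mathsf x}|^2\big)^{1/2}=|\dot{\mathsf y}|-ch|\dot{\mathsf x}|+O(h^2).$$

Let $\theta^+$ and $\theta^-$ be the angles at $p_t$ between $q$ and the forward and backward parts of $p$. These two parts form the angle $\pi$. Hence (LAC) gives $\theta^++\theta^-\le\pi$, that is, $-\cos\theta^-\le\cos\theta^+$. The function $G(\sigma):=\mathsf d^2(p_0,q_\sigma)-\mathsf K\sigma^2\rho^2$ is concave by (4). Using (13) first along $q$ and then along the forward part of $p$, we get
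$$\tfrac12G'(0+)\le-tr\rho\cos\theta^-\le tr\rho\cos\theta^+\le-tf'(t).$$
Now (12) follows from $G(\sigma)\le G(0)+\sigma G'(0+)$. ∎

**The estimate inside one step.** We use an integrated form of (2) that allows an error.

**Definition 10 (Approximate and integral solutions)** *Let $\mu\in\mathbb R$ and $0\le\eta\in L^1_{\rm loc}([0,+\infty))$. A continuous curve $u:[0,+\infty)\to X$ is a $(\mu,\eta)$-solution if*
$$\tfrac12\mathsf d^2(u_b,v)-\tfrac12\mathsf d^2(u_a,v)\le\int_a^b\Big(\phi(v)-\phi(u_t)-\tfrac\mu2\mathsf d^2(u_t,v)+\eta(t)\Big)dt\tag{14}$$
*for all $0\le a<b$ and $v\in D(\phi)$. A $(\lambda,0)$-solution is called an* integral solution.

The function $\phi\circ u$ is l.s.c., hence locally bounded below, and (14) forces it to be locally integrable. Thus $u_t\in D(\phi)$ for a.e. $t$, and $u_t\in\overline{D(\phi)}$ for all $t$. Inequality (14) is preserved when $\mu$ decreases. Integrating (2) shows that every gradient flow is an integral solution.

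Let $(U^n)$ be a minimizing sequence with step $\tau$ and $U^0\in D(\phi)$. Its *interpolant* $p$ follows, on $[(n-1)\tau,n\tau]$, a chosen admissible geodesic from $U^{n-1}$ to $U^n$. Its speed there is $r_n:=\mathsf d(U^{n-1},U^n)/\tau$, and we set $r_0:=|\partial\phi|(U^0)$. For $n\ge1$, minimality and the triangle inequality give $\phi(U^n)-\phi(z)\le r_n\mathsf d(U^n,z)+\frac1{2\tau}\mathsf d^2(U^n,z)$ for all $z$. Therefore
$$|\partial\phi|(U^n)\le r_n\qquad\forall\,n\ge0.\tag{15}$$

**Proposition 11** *Suppose that $r_0<\infty$, $\tau\le T$, $2\lambda^-\tau\le1$ and $0<\varepsilon\le1/\tau$. Then $r_n\le Cr_0$ for $n\le\lceil T/\tau\rceil$, and $p$ is a $(\mu,\eta)$-solution with*
$$\mu=\lambda-\varepsilon(\mathsf K+|\lambda|\tau),\qquad\int_0^T\eta\,dt\le\frac C\varepsilon\,\tau r_0^2.$$

*Proof.* Consider the $n$-th step, and shift time so that it occupies $[0,\tau]$. Write $x=U^{n-1}$, $y=U^n$, $s=r_{n-1}$, $r=r_n$ and $\alpha=1-\lambda^-\tau\in[\frac12,1]$. Convexity and minimality give
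$$\phi(p_t)-\phi(x)\le\tfrac t\tau\big(\phi(y)-\phi(x)\big)+\tfrac{\lambda^-}2t(\tau-t)r^2,\qquad\phi(y)-\phi(p_t)\le-\tfrac{\tau^2-t^2}{2\tau}r^2.$$
Add them, divide by $\tau-t$ and let $t\uparrow\tau$. This yields $\phi(y)-\phi(x)\le-\tau(1-\frac12\lambda^-\tau)r^2$, and the first inequality then gives
$$\phi(p_t)-\phi(x)\le-\alpha tr^2.\tag{16}$$
In particular $\alpha r\le|\partial\phi|(x)\le s$.

Now fix $v\in D(\phi)$ and a point $t\in(0,\tau)$ at which the Lipschitz function $f=\frac12\mathsf d^2(p_\cdot,v)$ is differentiable. Let $q$ be an admissible geodesic from $p_t$ to $v$, of length $\rho$, and put
$$\sigma:=\varepsilon t\in(0,1),\qquad z:=q_\sigma.$$
By (6) with Young's inequality (note that $1+\lambda t\ge\alpha$), by (1), and by Lemma 9, respectively,
$$\begin{aligned}\phi(x)-\frac{ts^2}{2\alpha}&\le\phi(z)+\frac{\mathsf d^2(x,z)}{2t},\\ \phi(z)&\le\phi(p_t)+\sigma\big(\phi(v)-\phi(p_t)\big)-\frac\lambda2\sigma(1-\sigma)\rho^2,\\ \frac{\mathsf d^2(x,z)}{2t}&\le\frac{tr^2}2-\sigma f'(t)+\frac{\mathsf K\varepsilon}2\sigma\rho^2.\end{aligned}$$
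Add these three inequalities and divide by $\sigma$. Since $\lambda(1-\sigma)-\mathsf K\varepsilon\ge\mu$, we obtain
$$f'(t)+\frac\mu2\rho^2\le\phi(v)-\phi(p_t)+\frac1\varepsilon\Big[\frac{\phi(p_t)-\phi(x)}t+\frac{r^2}2+\frac{s^2}{2\alpha}\Big].\tag{17}$$
By (16), the bracket is at most $\delta_n:=\frac1{2\alpha}r_{n-1}^2+(\frac12-\alpha)r_n^2$. Integrating (17) gives (14) for $p$, with $\eta:=\delta_n/\varepsilon$ on the $n$-th step.

Finally, $\alpha r_n\le r_{n-1}$ and $1/\alpha\le1+2\lambda^-\tau$ imply
$$r_n\le e^{2\lambda^-n\tau}r_0,\qquad0\le\delta_n\le\tfrac12(r_{n-1}^2-r_n^2)+\lambda^-\tau(r_{n-1}^2+r_n^2).$$
Summing over $1\le n\le\lceil T/\tau\rceil\le2T/\tau$ gives $\sum\delta_n\le Cr_0^2$. ∎

**Comparison of approximate solutions.** The following lemma uses no geometric hypothesis.

**Lemma 12** *If $u$ is a $(\mu,\eta)$-solution and $w$ is a $(\mu,\zeta)$-solution, then*
$$e^{2\mu t}\mathsf d^2(u_t,w_t)\le\mathsf d^2(u_0,w_0)+2\int_0^te^{2\mu a}\big(\eta(a)+\zeta(a)\big)\,da\qquad\forall\,t\ge0.$$

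*Proof.* Let $F(a,b):=\frac12\mathsf d^2(u_a,w_b)$, and let $F_h(t)$ be the mean of $F$ over $[t,t+h]^2$. Then $F_h$ is $C^1$, and
$$h^2F_h'(t)=\int_t^{t+h}\big(F(t+h,b)-F(t,b)\big)db+\int_t^{t+h}\big(F(a,t+h)-F(a,t)\big)da.$$
For a.e. $b$ and $a$, apply (14) to $u$ with $v=w_b$ and to $w$ with $v=u_a$. The terms containing $\phi$ cancel, leaving $F_h'(t)+2\mu F_h(t)\le\frac1h\int_t^{t+h}(\eta+\zeta)$. Multiply by $e^{2\mu t}$, integrate, and let $h\downarrow0$. ∎

Suppose that each of $u,w$ is either an interpolant as in Proposition 11 or an integral solution. Take $\varepsilon=1/T$ and the common parameter $\mu=-2\lambda^--\mathsf K/T$. Lemma 12 gives
$$\sup_{t\in[0,T]}\mathsf d^2(u_t,w_t)\le C\big(\mathsf d^2(u_0,w_0)+\omega(u)+\omega(w)\big),\tag{18}$$
where $\omega:=\tau r_0^2$ for an interpolant and $\omega:=0$ for an integral solution.

## Proof of Theorem 7

**Construction of the semigroup.** Let $x$ belong to the dense set of Definition 3. Fix one of its steps $\tau_0$, and let $m$ be the minimum of $\phi+\frac1{2\tau_0}\mathsf d^2(x,\cdot)$. The minimizing sequences starting at $x$ satisfy
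$$m-\tfrac1{2\tau_0}\mathsf d^2(x,U^1_\tau)\le\phi(U^1_\tau)\le\phi(x)-\tfrac1{2\tau}\mathsf d^2(x,U^1_\tau).$$
Hence $U^1_\tau\to x$ as $\tau\to0$ through the available steps. By (15) and lower semicontinuity,
$$\tau|\partial\phi|^2(U^1_\tau)\le2\big(\phi(x)-\phi(U^1_\tau)\big)\to0.$$
Restart these sequences at $U^1_\tau$, and let $x$ approach a given $u_0\in\overline{D(\phi)}$. A diagonal choice gives minimizing sequences with steps $\tau_j\to0$ and initial points $x_j\to u_0$ such that $\tau_j|\partial\phi|^2(x_j)\to0$. In particular $D(|\partial\phi|)$ is dense in $\overline{D(\phi)}$. By (6) at one of its points, $\phi$ is bounded below on bounded sets.

By (18), the interpolants of these sequences converge locally uniformly to a continuous curve $u$ starting at $u_0$. For each fixed $\varepsilon>0$, Proposition 11 and Fatou's lemma show that $u$ is a $(\lambda-\mathsf K\varepsilon,0)$-solution. Letting $\varepsilon\downarrow0$, we find that $u$ is an integral solution.

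Set $S_t[u_0]:=u_t$. Lemma 12 gives uniqueness of integral solutions and (7), hence joint continuity of $S$. Time shifts of integral solutions are integral solutions, so $S_{t+h}=S_h\circ S_t$. We show below that $u$ is a gradient flow in the sense of Definition 2.

**Speed equals slope.** Put $g(t):=|\partial\phi|(u_t)$ and $\rho(h):=\mathsf d(u_h,u_0)$. Suppose that $L:=\liminf_{h\downarrow0}\rho(h)/h$ is finite. On $[0,h]$, the left side of (14) is at least $-\rho(h)\,\mathsf d(u_0,v)$. Dividing by $h$ and using lower semicontinuity, we get
$$-L\,\mathsf d(u_0,v)\le\phi(v)-\phi(u_0)-\tfrac\lambda2\mathsf d^2(u_0,v)\qquad\forall\,v\in D(\phi).$$
Thus $g(0)\le L$ by (6).

Conversely, let $g(0)<s<\infty$. For small $h$, (14) with $v=u_0$ and (6) give
$$\rho^2(h)\le2\int_0^h\big(g(0)\rho-\lambda\rho^2\big)\,dt\le2s\int_0^h\rho\,dt.$$
The square root of the last term therefore has derivative at most $s$ wherever it is positive, so $\rho(h)\le sh$. By the semigroup property we conclude that
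$$|\dot u_{t+}|=g(t)\in[0,+\infty]\qquad\forall\,t\ge0.\tag{19}$$
Applying (7) to time shifts of $u$ now shows that $e^{\lambda t}g(t)$ is nonincreasing. Since $g$ is l.s.c., it is right continuous on $[0,+\infty)$. Its set $\mathcal C$ of discontinuities is at most countable.

**Regularization.** Assume first that $g(0)<\infty$. On bounded intervals $g$ is then bounded, and $u$ is Lipschitz because $\mathsf d(u_{t+h},u_t)\le e^{-\lambda t}\rho(h)$. By (6), $\phi\circ u$ is Lipschitz there too. Differentiating (14) gives (2).

Let $\phi\circ u$ be differentiable at $t$. From (6) and (19) we get $-\frac d{dt}\phi(u_t)\le g^2(t)$. For the reverse inequality, write (14) on $[t,t+h]$ with $v=u_t$, divide by $h^2/2$ and let $h\downarrow0$. Hence
$$\phi(u_a)-\phi(u_b)=\int_a^bg^2(t)\,dt\qquad\forall\,0\le a<b.\tag{20}$$
Let $E(t):=\int_0^te^{\lambda a}da$ and $v\in D(\phi)$. By (2) and (20),
$$\frac d{dt}\Big[\frac{e^{\lambda t}}2\mathsf d^2(u_t,v)+E(t)\big(\phi(u_t)-\phi(v)\big)\Big]\le-E(t)g^2(t)\qquad\text{a.e.}$$
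The monotonicity of $e^{\lambda t}g(t)$ and the identity $(e^{-\lambda t}E)'=e^{-\lambda t}$ give
$$\int_0^tE(a)g^2(a)\,da\ge e^{2\lambda t}g^2(t)\int_0^te^{-2\lambda a}E(a)\,da=\tfrac12E^2(t)g^2(t).$$
We obtain the a priori estimate of [7, Theorem 3.5]:
$$\frac{e^{\lambda t}}2\mathsf d^2(u_t,v)+E(t)\big(\phi(u_t)-\phi(v)\big)+\frac{E^2(t)}2g^2(t)\le\frac12\mathsf d^2(u_0,v)\qquad\forall\,t>0.\tag{21}$$

Estimate (21) extends to every $u_0\in\overline{D(\phi)}$ by the density of $D(|\partial\phi|)$, (7), and the lower semicontinuity of $\phi$ and $|\partial\phi|$. Thus $g(t)<\infty$ for all $t>0$, and the preceding argument applies from any positive time. So $u$ is a gradient flow, and it is the only one starting at $u_0$, since gradient flows are integral solutions.

Identity (20) now holds for $a>0$. We also have $\phi(u_t)\le\phi(u_0)$, by (21) with $v=u_0$ when $u_0\in D(\phi)$. Lower semicontinuity gives $\phi(u_t)\to\phi(u_0)$ as $t\downarrow0$. Hence (20) holds for $a=0$ as well, possibly with both sides infinite.

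If $\lambda\ge0$, then $g$ is nonincreasing, so $\phi\circ u$ is convex by (20). In general, for $a<b$ in a compact interval of $(0,+\infty)$,
$$g^2(b)-g^2(a)\le\big(e^{2\lambda^-(b-a)}-1\big)g^2(a)\le M(b-a)$$
with a constant $M$. Thus $\phi(u_t)+Mt^2/2$ is convex on that interval.

For $\lambda\ge0$ we have $E(t)\ge t$, so (21) gives the first estimate in (9). The second follows by inserting into (21) the following consequence of (6), valid for $v\in D(|\partial\phi|)$:
$$E(t)\big(\phi(v)-\phi(u_t)\big)\le\tfrac12E^2(t)|\partial\phi|^2(v)+\tfrac12\mathsf d^2(u_t,v).$$

**Energy identity.** Formula (10) follows from (19), (20) and the right continuity of $g$. Let $t>0$ with $t\notin\mathcal C$. By (20), the left derivative of $\phi\circ u$ at $t$ is $-g^2(t)$. The left speed is $g(t)$, because (7), (19) and the local Lipschitz continuity of $u$ give, for $0<h<t$,
$$e^{\lambda h}\mathsf d(u_t,u_{t+h})\le\mathsf d(u_{t-h},u_t)\le\int_{t-h}^tg(a)\,da.$$

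**Asymptotic behavior.** If $\lambda>0$, then $S_1$ is a strict contraction of the complete space $\overline{D(\phi)}$. Its unique fixed point $\bar u$ is fixed by every $S_t$, since these maps commute. By (19), $|\partial\phi|(\bar u)=0$, and (6) gives
$$\tfrac\lambda2\mathsf d^2(z,\bar u)\le\phi(z)-\phi(\bar u)\le\tfrac1{2\lambda}|\partial\phi|^2(z)\qquad\forall\,z\in X.\tag{22}$$
Here the first inequality is (6) at $\bar u$, and the second is (6) at $z$ with Young's inequality. Hence $\bar u$ is the unique minimizer, and (11a) follows from (22) and (7). The first estimate in (11b) follows from (20), (22) and Gronwall's lemma. The second is the monotonicity of $e^{\lambda t}g(t)$.

**Error estimates.** Assume first that $\tau\le T$. Let $p$ be the interpolant of the given minimizing sequence, so that $\overline U_\tau(t)=p_{t'}$ with $t'=\tau\lceil t/\tau\rceil\in[t,t+\tau)$. Apply (18) to $u$ and to the sequence restarted at $U^k_\tau$. By (15),
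$$\sup_{t\in[0,T]}\mathsf d^2(u_t,p_{t+k\tau})\le C\big(\mathsf d^2(p_0,p_{k\tau})+\tau r_k^2\big)\qquad\forall\,k\ge0.\tag{23}$$
If $r_0<\infty$, take $k=0$. Proposition 11 gives $\mathsf d(p_t,p_{t'})\le C\tau r_0$, and the second estimate in (8) follows.

For the first estimate we may assume that $\mathcal E:=\phi(u_0)-\inf_X\phi$ is finite. Testing (3) with $V=U^{n-1}_\tau$ and summing gives $\sum_{n\ge1}\tau r_n^2\le2\mathcal E$. By the Cauchy–Schwarz inequality, $\mathsf d^2(p_a,p_b)\le2\mathcal E|b-a|$. Moreover, some $k\in\{1,\dots,\lceil\tau^{-1/2}\rceil\}$ satisfies $\tau r_k^2\le2\mathcal E\sqrt\tau$. For this $k$, both $\mathsf d^2(p_0,p_{k\tau})$ and $\mathsf d^2(p_{t+k\tau},p_{t'})$ are at most
$$2\mathcal Ek\tau\le2(1+\sqrt T)\,\mathcal E\sqrt\tau.$$
Now (23) gives the first estimate in (8).

It remains to treat $\tau>T$ when $\lambda\ne0$. If $\lambda<0$, apply the case just proved with $1/(2\lambda^-)$ in place of $T$. If $\lambda>0$, both $u_t$ and $\overline U_\tau(t)$ lie in $\{\phi\le\phi(u_0)\}$. By (22), their squared distance is at most $8\mathcal E/\lambda\le4|\partial\phi|^2(u_0)/\lambda^2$. This implies (8) because $\tau/T>1$. ∎

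## References

[1] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient flows in metric spaces and in the space of probability measures*, Birkhäuser, Basel, 2005.

[2] Ph. Bénilan, *Solutions intégrales d'équations d'évolution dans un espace de Banach*, C. R. Acad. Sci. Paris Sér. A-B, 274 (1972), pp. A47–A50.

[3] D. Burago, Y. Burago, and S. Ivanov, *A course in metric geometry*, Graduate Studies in Mathematics 33, American Mathematical Society, Providence, RI, 2001.

[4] V. Laschos, *Splitting the squared distance: EVI gradient flows beyond one-sided curvature*, arXiv:2612.09936, 2026.

[5] V. Laschos and A. Mielke, *Evolutionary Variational Inequalities on the Hellinger-Kantorovich and Spherical Hellinger-Kantorovich spaces*, arXiv:2207.09815.

[6] U. F. Mayer, *Gradient flows on nonpositively curved metric spaces and harmonic maps*, Comm. Anal. Geom., 6 (1998), pp. 199–253.

[7] M. Muratori and G. Savaré, *Gradient flows and Evolution Variational Inequalities in metric spaces. I: structural properties*, J. Funct. Anal., 278 (2020), 108347.

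[8] S. Ohta, *Gradient flows on Wasserstein spaces over compact Alexandrov spaces*, Amer. J. Math., 131 (2009), pp. 475–516.

[9] S. Ohta and M. Pálfia, *Gradient flows and a Trotter–Kato formula of semi-convex functions on CAT(1)-spaces*, Amer. J. Math., 139 (2017), pp. 937–965.

[10] G. Perelman and A. Petrunin, *Quasigeodesics and gradient curves in Alexandrov spaces*, unpublished manuscript.

[11] G. Savaré, *Gradient flows and diffusion semigroups in metric spaces under lower curvature bounds*, C. R. Math. Acad. Sci. Paris, 345 (2007), pp. 151–154.
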